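# On the data rates needed to reach small targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which data rates allow a disturbed nonlinear system to be steered into a small target without leaving a compact safe set. We consider $C^2$ discrete-time systems with invertible state Jacobian, nonzero input Jacobian and controllable linearizations, in which every safe state can be steered to the center of the target through the interior of the constraints. No hyperbolicity is assumed. For coder-controllers with bounded bursts and a fixed safety margin, two thresholds appear as the disturbance bound $\delta$ tends to zero. The first is the invariance entropy, below which sufficiently small targets cannot be reached for any $\delta$. The second is the infimum, over loops through the center of the target, of the sum of the positive Lyapunov exponents. Above it, the smallest reachable radius is of order $\delta$. Between the thresholds, this radius lies between two fractional powers of $\delta$, and for scalar systems we find the exact power. We also show that the reachability entropy of Tomar and Zamani converges to the first threshold as the target and the disturbance shrink together.

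## I. INTRODUCTION

In a networked control system, the controller knows the state only through the bits that a digital channel delivers. One therefore wants to know the least data rate that a control task requires, and how this rate depends on the plant. For the stabilization of a linear system, the answer is the sum of the logarithms of the moduli of the unstable eigenvalues [2].

For nonlinear systems, the work in [3] characterized the least rate for set invariance by the topological feedback entropy, and evaluated the rate for local stabilization at an equilibrium. Invariance entropy was introduced in [4] and identified with the topological feedback entropy in [5]. A version for uncertain systems is given in [6]. The results in [7] bound the invariance entropy from above by the positive Lyapunov exponents of periodic orbits. An exact formula is known for uniformly hyperbolic control sets in continuous time [8]. In discrete time, the lower bound for hyperbolic sets in [9] contains an additional, negative entropy term.

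Other tasks that have been studied include recurrence [10], input-to-state stabilization of linear systems [11], and stochastic control under an average cost [12]. In state estimation there are two critical rates. The larger one, the restoration entropy, is needed to keep the error proportional to its initial size [13].

Tomar and Zamani [1] considered the task of reaching a set $T$ from every state of a set $Q$ while staying in $Q$. They introduced the reachability entropy, identified it with the least average data rate, and bounded it from above using finite abstractions. Their results do not express this entropy in terms of the dynamics. Moreover, their rate is averaged over a whole run, so it permits a long wait followed by an arbitrarily large burst. It need not be the capacity that a channel must have.

In this work, we settle both matters for small targets, under the smoothness and controllability assumptions (A1)–(A3) below. Let $h_{\rm inv}$ be the invariance entropy of $Q$. Let $\Lambda$ be the infimum of the sums of positive Lyapunov exponents of the loops through the center of the target. Suppose that the burst size and the safety margin are fixed independently of the disturbance bound $\delta$. Theorem 1 gives the following picture for small $\delta$.

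| Rate $R$ | Radius of the smallest reachable target |
|---|---|
| $R<h_{\rm inv}$ | bounded away from zero |
| $h_{\rm inv}<R<\Lambda$ | between two fractional powers of $\delta$ |
| $R>\Lambda$ | of order $\delta$ |

Thus the periodic-orbit quantity, which is only an upper bound for invariance, is the exact threshold for reaching a point as accurately as the disturbance permits. Theorem 2 shows that the reachability entropy converges to $h_{\rm inv}$, which can be zero while $\Lambda$ is arbitrarily large. Theorem 3 gives the exact power in the middle range for scalar systems.

Our scheme for $R>\Lambda$ combines the use of periodic orbits from [7] with zooming quantization [15]. The main difficulty is the converse. The controller has to succeed only once, at a time of its choosing, so a volume estimate at a single time is not enough. We construct one disturbance that avoids the target forever, by adapting an argument of Miller [16] on forbidden words.

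***Notation.*** Logarithms have base 2, $\#A$ is the cardinality of $A$, and $[i;j]$ is an interval of integers. We write $B(x,r)$ for a closed ball and $|E|$ for Lebesgue measure. On a torus, $x-y$ is a shortest vector from $y$ to $x$. For a $d\times d$ matrix $A$ with singular values $\sigma_i$, let
$$\omega(A):=\prod_{i=1}^d\max\{1,\sigma_i\}=\max_{0\le k\le d}\|\wedge^kA\|.$$
The second expression shows that $\omega$ is submultiplicative and is at least $\prod_i\max\{1,|\lambda_i|\}$, where the $\lambda_i$ are the eigenvalues. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\delta$ or on the target radius.

## II. INVARIANCE ENTROPY AND LOOP EXPONENT

Let $X$ be $\mathbb R^d$ or the torus $\mathbb R^d/\mathbb Z^d$, and let $f:X\times\mathbb R^m\to X$ be $C^2$. Let $Q\subseteq X$ and $U\subset\mathbb R^m$ be compact, with $U$ the closure of its interior, and let $p\in\operatorname{int}Q$. We consider the systems and targets
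$$\Sigma_\delta=(X,U,F_\delta),\qquad F_\delta(x,u)=B(f(x,u),\delta),\qquad T_\varepsilon=B(p,\varepsilon)\cap Q .$$

A *$\delta$-path* of length $n$ consists of states $x_0,\dots,x_n$ and inputs $u_0,\dots,u_{n-1}$ with
$$x_{t+1}=f(x_t,u_t)+w_{t+1},\qquad |w_{t+1}|\le\delta .$$
A *path* is a $0$-path. A *word* is a finite input sequence. We write $\varphi_t(x,v)$ for the state at time $t$ of the path from $x$ under the word $v$, and $D\varphi_t$ for its derivative in $x$.

A $\delta$-path has *margin* $\mu$ if $B(x_t,\mu)\subseteq Q$ for $t\ge1$ and $B(u_t,\mu)\subseteq U$ for all $t$. It is *interior* if it has a positive margin. We assume the following throughout.

- **(A1)** On $Q\times U$, the matrix $D_xf$ is invertible and $D_uf\neq0$.
- **(A2)** For some $N$, the derivative of $\varphi_N(x,v)$ in $v$ has rank $d$ along every path of length $N$ in $Q\times U$.
- **(A3)** From every $x\in Q$, some interior path of positive length leads to $p$.

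**Definition 1 (loop exponent).** A *loop* is an interior path of length $n\ge1$ from $p$ to $p$. If $v$ is its word, its *exponent* is $\frac1n\sum_i\max\{0,\log|\lambda_i|\}$, where the $\lambda_i$ are the eigenvalues of $D\varphi_n(p,v)$. We denote by $\Lambda$ the infimum of the exponents of all loops.

Fix $M\ge\max\{2,2^\Lambda\}$ that bounds the first and second derivatives of $f$ on the unit neighborhood of $Q\times U$. By (A1) and compactness, we may take $M$ so large that
$$|\{x\in Q: f(x,u)\in E\}|\le 2^{-\Lambda}M\,|E|\quad\text{for all }u\in U\text{ and Borel sets }E. \tag{1}$$

**Definition 2 (spanning sets).** A set $W$ of words of length $n$ is *$n$-spanning* if, for every $x\in Q$, some $v\in W$ gives an interior path from $x$. It has *expansion below $\chi$* if $v$ can always be chosen so that also $\|D\varphi_n(x,v)\|<2^{\chi n}$. Let $r_{\rm inv}(n)$ be the least cardinality of an $n$-spanning set. The *invariance entropy* [5] is
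$$h_{\rm inv}:=\lim_{n\to\infty}\tfrac1n\log r_{\rm inv}(n).$$
For $R>h_{\rm inv}$, let $\chi(R)$ be the infimum of all $\chi>0$ such that, for some $n$, there is an $n$-spanning set with fewer than $2^{Rn}$ words and expansion below $\chi$.

Finite spanning sets exist by (A3) and compactness. They can be concatenated, so the limit exists and the function $\chi$ is midpoint convex. This function is also nonincreasing and at most $\log M$, hence continuous on $(h_{\rm inv},\infty)$. The number $\chi(R)$ is the least rate of error growth that can be enforced on the undisturbed system with $R$ bits per step.

The first lemma collects the steering properties that we need.

**Lemma 1.**

1. For every $r>0$ there is $\rho>0$ with the following property. Given a $\rho$-path of length $n\ge N$ in $Q\times U$ and points $y\in B(x_0,\rho)$, $z\in B(x_n,\rho)$, there is a path of length $n$ from $y$ to $z$ whose states and inputs are within $r$ of the given ones.
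2. There are $n_0$ and $\mu_0>0$ such that every $y\in Q$ is steered to $p$, with margin $\mu_0$, by a word $v_y$ whose length lies in $[N;n_0]$.

*Proof.* For part 1 it suffices to treat $N\le n<2N$, since a longer $\rho$-path can be cut into such pieces. Suppose there were counterexamples with $\rho\to0$. A subsequence would have a common length $n$ and converge to a path in $Q\times U$. By (A2), applied to the last $N$ inputs, the endpoint map is a submersion there. The implicit function theorem then gives paths from $y$ to $z$ that converge to the same limit, a contradiction.

For part 2, use (A3) and append loops to join a given $x\in Q$ to $p$ by an interior path of length at least $N$. By part 1, all points near $x$ have such a path with the same length and half the margin. Compactness of $Q$ completes the proof. ∎

Next we show that loops control the expansion along every path that can occur after a start near $p$.

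**Lemma 2.** Let $0<\mu\le\mu_0/2$. There are $\rho,c>0$, an integer $n_1$, and a set $P$ with $B(p,\rho)\subseteq P\subseteq Q$ such that:

1. every $\rho$-path with margin $\mu$ that starts in $P$ remains in $P$;
2. every $z\in P$ is reached from $p$ by a path of length at most $n_1$ and margin $\mu/2$;
3. $\omega(D\varphi_s(x,v))\ge c\,2^{\Lambda s}$ for every interior path of length $s$ from a point $x\in P$.

*Proof.* Take $\rho\le\mu$ from Lemma 1 with $r=\mu/2$. Let $P$ be the set of endpoints of the $\rho$-paths from $p$ that have margin $\mu$ and length at least $N$. Part 1 is immediate. Moving the endpoint of the loop with word $v_p$ shows that $B(p,\rho)\subseteq P$.

Choose a finite $\rho$-net in $P$, and one defining $\rho$-path for each of its points. Applying Lemma 1 to these finitely many $\rho$-paths gives part 2.

For part 3, close the given path to a loop. Precede it by a path from part 2, and follow it by a path from part 2 of Lemma 1. The added pieces have bounded length, so their derivatives $A_1,A_2$ are bounded. The loop has length at least $s$, and $\Lambda\ge0$. Hence
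$$2^{\Lambda s}\le\omega\big(A_2\,D\varphi_s(x,v)\,A_1\big)\le C\,\omega(D\varphi_s(x,v)).\qquad∎$$

## III. ADMISSIBLE CODER-CONTROLLERS

A *coder-controller* $H=(S,\gamma,g)$ consists of a finite alphabet $S$, a Borel measurable coder $\gamma$, and a controller $g$. A *run* starts at any $x_0\in Q$ and obeys
$$s_t=\gamma(x_0,\dots,x_t)\in S,\qquad u_t=g(s_0,\dots,s_t)\in U,\qquad x_{t+1}\in F_\delta(x_t,u_t).$$
It stops at the first time $\tau$ with $x_\tau\in T_\varepsilon$, and its symbol sequence is $s_0\cdots s_{\tau-1}$. We call $H$ *admissible* if every run stops and stays in $Q$.

Let $Z(\zeta)$ be the set of symbols that follow the initial segment $\zeta$ in some run. The number of bits used at time $t$ is $\ell_t:=\log\#Z(s_0\cdots s_{t-1})$. Following [1], put
$$R(H):=\sup_{\text{runs with }\tau\ge1}\ \frac1\tau\sum_{t=0}^{\tau-1}\ell_t,\qquad h_\delta(Q,T_\varepsilon):=\inf_{H\text{ admissible}}R(H).$$
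This is the data-rate form of the reachability entropy of $\Sigma_\delta$ [1, Theorem 1], and we take it as the definition. To model a channel with a finite buffer, we bound the same sum on every time window, as in [14].

**Definition 3.** Let $R\ge0$ and $b\ge1$. An admissible coder-controller has *rate $R$ with slack $b$* if every run has margin $1/b$ and satisfies
$$\sum_{t=i}^{j-1}\ell_t\le R(j-i)+b\qquad\text{for all }0\le i<j\le\tau. \tag{2}$$
We denote by $\varepsilon^*(R,b,\delta)$ the infimum of the radii $\varepsilon$ for which such a coder-controller exists.

A coder-controller that works for given $\varepsilon$ and $b$ also works for all larger values. The margin requirement is discussed in Remark 1.

We will use the following count. Fix an initial segment of symbols, and give each continuation of length $n$ the weight $\prod2^{-\ell_t}$, taken over its $n$ new symbols. By induction on $n$, the weights sum to at most one. So (2) implies:
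$$\text{given the past symbols, the next $n$ inputs take at most }2^{Rn+b}\text{ values.} \tag{3}$$
In the same way, the runs of duration $\tau$ of any admissible $H$ use at most $2^{R(H)\tau}$ words.

**Theorem 1 (data-rate theorem).** Assume (A1)–(A3). Then $h_{\rm inv}\le\Lambda$, and the following hold with $\kappa:=1/(6d\log M)$.

**(a)** If $R<h_{\rm inv}$, then $\inf_{\delta>0}\varepsilon^*(R,b,\delta)>0$ for every $b$.

**(b)** If $h_{\rm inv}<R<\Lambda$, then for every sufficiently large $b$ and all sufficiently small $\delta$,
$$\delta^{\,1-\kappa(\Lambda-R)}\le\varepsilon^*(R,b,\delta)\le\delta^{\,\kappa R}.$$
The lower bound holds, for small $\delta$, for every $R<\Lambda$ and every $b$.

**(c)** If $R>\Lambda$, there is $C$ such that for every sufficiently large $b$ and all sufficiently small $\delta$,
$$\delta\le\varepsilon^*(R,b,\delta)\le C\delta .$$

The proof uses three lemmas. The first turns reachability into invariance.

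**Lemma 3.** Let $0\le R<h_{\rm inv}$ and $b\ge0$. There is $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $\delta>0$ and $H$ is admissible, then for some $\tau$ the runs of duration $\tau$ use more than $2^{R\tau+b}$ words.

*Proof.* Choose $\beta\in(R,h_{\rm inv})$ and $L\ge1$ such that
$$\sum_{\tau\ge0}2^{R\tau+b}\,2^{-\beta(\tau+L)}\le1. \tag{4}$$
Let $v$ consist of the first $L$ inputs of a repeated loop. Choose $\varepsilon_0$ so that $v$ gives an interior path from every point of $B(p,2\varepsilon_0)$.

Suppose that $H$ violates the claim. A run without disturbance lies in $\operatorname{int}Q$ at all times $t\ge1$, because $F_\delta(x_{t-1},u_{t-1})\subseteq Q$. For the word $u$ of such a run, of length $\tau\ge0$, consider the open set
$$\{x:\ \varphi_t(x,u)\in\operatorname{int}Q\text{ for }t\in[1;\tau],\ \ |\varphi_\tau(x,u)-p|<2\varepsilon\}.$$
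Finitely many of these sets cover $Q$. They still do so after a small perturbation that moves the entries of their words into $\operatorname{int}U$. Thus, from every $x\in Q$, one of finitely many words $uv$ gives an interior path.

By (4) and induction on $j$, at most $2^{\beta j}$ concatenations of these words have total length $j$. Every $x\in Q$ has an interior path under a concatenation of length between $n$ and $n+L'$, where $L'$ is the greatest length of a word $uv$. Hence $r_{\rm inv}(n)\le(L'+1)2^{\beta(n+L')}$. This gives $h_{\rm inv}\le\beta$, a contradiction. ∎

The second lemma is a conditional-probability form of the potential argument in [16].

**Lemma 4.** Let $\xi_0,\xi_1,\dots$ be independent random vectors. For $0\le a\le t$, let $E_{a,t}$ be a Borel event that depends only on $\xi_0,\dots,\xi_t$. Suppose that its probability is at most $\pi(t-a)$ for every fixed value of $\xi_0,\dots,\xi_{a-1}$. If
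$$\sum_{s\ge0}\pi(s)z^s\le1-1/z\qquad\text{for some }z>1,$$
then some realization of $(\xi_t)$ lies in none of the events.

*Proof.* Put $\Phi_{-1}=0$ and
$$\Phi_j:=\sum_{a\le j\le t}z^{t-j}\Pr(E_{a,t}\mid\xi_0,\dots,\xi_j),$$
where the sum is over $a$ and $t$. Separating the terms with $a=j+1$ gives
$$\mathbb E[\Phi_{j+1}\mid\xi_0,\dots,\xi_j]\le\Phi_j/z+\sum_{s\ge0}\pi(s)z^s .$$
If $\Phi_j<1$, the right side is less than one, so some value of $\xi_{j+1}$ gives $\Phi_{j+1}<1$. Choose all values in this way. No event $E_{a,j}$ occurs, since it would contribute $1$ to $\Phi_j$. ∎

The third lemma gives a scheme for all rates above $h_{\rm inv}$. The coder uses its spare rate to send inputs ahead of time. Once enough inputs are stored at the controller, the whole channel is free to describe the state.

**Lemma 5.** Let $R>h_{\rm inv}$ and $0<\theta<\min\{1,R/(d\chi(R))\}$, where $R/0=\infty$. There is $b$ such that $\varepsilon^*(R,b,\delta)\le\delta^\theta$ for all small $\delta$.

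*Proof.* Choose $\chi>\chi(R)$ with $\theta<R/(d\chi)$. Take an $n$-spanning set $W$ with $\#W<2^{Rn}$ and expansion below $\chi$. Put
$$\ell_0=\lceil\log\#W\rceil,\qquad\ell=\lfloor Rn\rfloor,\qquad\Gamma=2^{\chi n},\qquad q=\min\{\Gamma,\,2^{\ell/d}/5\}.$$
After concatenating $W$ with itself, we may assume $\ell_0<\ell$ and $q>\Gamma^\theta$.

By compactness, there are $\mu\in(0,1/4)$ and a Borel map $z\mapsto v(z)\in W$ on $Q$ with two properties. From every point of $B(z,\mu)$, the word $v(z)$ gives a path with margin $\mu$. On this ball, $\varphi_n(\cdot,v(z))$ is $\Gamma$-Lipschitz.

Divide time into blocks of length $n$, numbered from zero. The disturbances within one block displace the state by at most $C_0\delta$. Let $K$ be the largest integer with
$$C_0\delta\,\Gamma^K\le\mu\min\{1,\Gamma-1\}.$$

*Planning.* Let $v_i$ denote the word used in block $i$. For $j\le i$, let $x_{i|j}$ be obtained by applying $v_j,\dots,v_{i-1}$, without disturbance, to the true state at the start of block $j$. At the start of block $j(i):=\max\{0,i-K\}$, the coder sets $z_i:=x_{i|j(i)}$ and $v_i:=v(z_i)$.

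We claim that $z_i\in Q$ and
$$|x_{i|j}-x_{i|j-1}|\le C_0\delta\,\Gamma^{i-j}\qquad\text{for }j(i)<j\le i. \tag{5}$$
By the choice of $K$, summing (5) gives $x_{i|j}\in B(z_i,\mu)$ for all $j\in[j(i);i]$.

Assume the claim for all $i'<i$. The points $x_{j|j}$ and $x_{j|j-1}$ differ by at most $C_0\delta$. For $j\le i'<i$, both $x_{i'|j}$ and $x_{i'|j-1}$ lie in $B(z_{i'},\mu)$, so each block multiplies their distance by at most $\Gamma$. This proves (5). For $i\ge1$, the point $z_i$ is the image of $x_{i-1|j(i)}\in B(z_{i-1},\mu)$, so it lies in $Q$. The claim follows. In particular, the true trajectory has margin $\mu/2$ for small $\delta$.

*Sending the inputs.* At the start of each block the coder sends $\ell$ bits. It transmits the $\ell_0$-bit indices of $v_0,v_1,\dots$ in order, as far as they are available. After the message of block $j$, the number of delivered bits is
$$\min\{\ell(j+1),\ \ell_0(j+K+1)\}.$$
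So $v_j$ always arrives in time. Since $\ell>\ell_0$, there is a block $j_0$ at which the controller knows $v_0,\dots,v_{j_0+K}$.

*Sending the state.* The next $K$ messages describe $y_s:=x_{j_0+K|j_0+s}$ for $s\in[1;K]$. By (5), $|y_s-y_{s-1}|\le\mu q^{-s}$. Let $d_Q=\mu+\operatorname{diam}Q$ and $\hat y_0=p$.

Both sides maintain an estimate with $|y_s-\hat y_s|\le d_Qq^{-s}$. This is possible because $y_s\in B(\hat y_{s-1},2d_Qq^{1-s})$, and that ball is covered by at most $(5q)^d\le2^\ell$ balls of radius $d_Qq^{-s}$.

The point $y_K$ is the true state at the start of block $j_0+K$. The controller now applies the word $v_y$ of Lemma 1, where $y\in Q$ is nearest to $\hat y_K$. For small $\delta$, the state keeps margin $\mu_0/2$, and its final distance from $p$ is at most
$$C(q^{-K}+\delta)\le C\delta^{\log q/\log\Gamma}\le\delta^\theta .$$
Any $b\ge\max\{\ell,2/\mu,2/\mu_0\}$ is a valid slack. ∎

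*Proof of Theorem 1.* *Showing (a).* This follows from (3) and Lemma 3.

*Showing the upper bound in (b).* We have $\chi(R)\le\log M$ and $R<\Lambda\le\log M$. Hence Lemma 5 applies with $\theta=\kappa R$.

*Showing the lower bound in (b).* Fix $R<\Lambda$ and $b$, and put
$$\varepsilon=\delta^{1-\kappa(\Lambda-R)},\qquad L=\left\lfloor\frac{\log(1/\delta)}{3\log M}\right\rfloor .$$
Then $\delta\le\varepsilon\le\delta^{5/6}$ and $M^L\le\delta^{-1/3}$. Suppose that $H$ reaches $T_\varepsilon$ at rate $R$ with slack $b$.

Apply Lemma 2 with $\mu=\min\{1/b,\mu_0/2\}$, and let $\delta\le\rho$. Take $x_0=\xi_0$ uniform on $B(p,\rho)$ and the disturbances $w_t=\xi_t$ uniform on $B(0,\delta)$, all independent. Every resulting run stays in $P$. Let $E_{a,t}$ be the event $\tau=t$ when $a=\max\{0,t-L\}$, and let all other $E_{a,t}$ be empty.

First let $t\le L$. For a fixed word and fixed disturbances, (1) bounds the measure of the initial states that lead through $Q$ into $T_\varepsilon$ by $(2^{-\Lambda}M)^t|T_\varepsilon|$. With (3), this gives
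$$\Pr(E_{0,t})\le C\,2^{(R-\Lambda)t}M^t\varepsilon^d\le C\delta^{1/2}. \tag{6}$$

Now let $a=t-L\ge1$. Fix $\xi_0,\dots,\xi_{a-1}$ such that the run has not yet stopped. The point $y=f(x_{a-1},u_{a-1})$ is a possible next state, so $y\in P$. By (3), at most $2^{RL+b}$ words $v=(u_a,\dots,u_{t-1})$ occur. Fix one of them, and a run in which it occurs.

Every $\delta$-path from $B(y,\delta)$ with word $v$ stays within $4\delta M^L$ of this run, and so is interior for small $\delta$. By Lemma 2, the matrix $A:=D\varphi_L(y,v)$ satisfies $\omega(A)\ge c2^{\Lambda L}$.

Fix also $\xi_{a+1},\dots,\xi_t$, and let $G$ map $\xi_a$ to the endpoint under the word $v$. Comparing the $L$ factors of the two derivatives gives, for small $\delta$,
$$\|DG-A\|\le8L\delta M^{2L}\le1\quad\text{on }B(0,\delta).$$
Thus, if $G(\xi)$ and $G(\xi')$ lie in $T_\varepsilon$, then $|A(\xi-\xi')|\le2\varepsilon+2\delta\le4\varepsilon$. This also holds on the torus, since the image of $G$ has diameter at most $2\delta M^L$.

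Consequently, $G^{-1}(T_\varepsilon)$ has width at most $\min\{2\delta,4\varepsilon/\sigma_i\}$ along the $i$th right singular vector of $A$. Its measure is therefore at most $(4\varepsilon)^d/\omega(A)$. Summing over the words, we obtain
$$\Pr(E_{a,t}\mid\xi_0,\dots,\xi_{a-1})\le C(\varepsilon/\delta)^d\,2^{-(\Lambda-R)L}\le C\delta^{\,d\kappa(\Lambda-R)}. \tag{7}$$

By (6) and (7), there is $\eta>0$ such that we may take $\pi(s)=C\delta^\eta$ for $s\le L$ and $\pi(s)=0$ for $s>L$. With $z=1+1/L$ and $\delta$ small,
$$\sum_s\pi(s)z^s\le C(L+1)\delta^\eta\le\frac1{L+1}=1-\frac1z .$$
Lemma 4 yields a run that never stops, which contradicts admissibility.

*Showing (c).* If $\varepsilon<\delta$ and $\delta$ is small, no set $F_\delta(x,u)$ is contained in $T_\varepsilon$. A run that starts outside $T_\varepsilon$ can then avoid it forever. Hence $\varepsilon^*\ge\delta$.

For the upper bound, take a loop with exponent $\lambda<R$. Traverse it repeatedly to obtain a loop $p_0,\dots,p_n$ with word $v$ and large length $n$. Let $A=D\varphi_{n-N}(p,v)$. Gelfand's formula, applied to the exterior powers, gives $\omega(A)\le2^{\lambda n+o(n)}$.

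The ellipsoid $AB(0,1)$ is covered by at most $C\omega(A)$ balls $B(a_i,M^{-N}/4)$, where $C$ does not depend on $n$. Fix $n$ so large that this number is at most $2^{Rn}$.

Suppose that both sides know that $|x-p|\le e$, where $e\le e_0$ and $e_0$ is a small constant. They perform the following cycle.

1. The coder sends an index $i$ with $|A(x-p)-ea_i|\le eM^{-N}/4$.
2. The controller applies the first $n-N$ inputs of $v$. The state is then within $eM^{-N}/4+C(e^2+\delta)$ of $y:=p_{n-N}+ea_i$.
3. The controller applies $N$ inputs that steer $y$ exactly to $p$, along a path close to the end of the loop. These exist by Lemma 1.

If $e_0$ and $\delta$ are small, the cycle has a fixed positive margin and ends within $e/2+C_1\delta$ of $p$.

To initialize, the coder sends a point $y$ of a fixed finite net of $Q$ with $|y-x_0|\le e_0M^{-n_0}/2$, and the controller applies $v_y$. This brings the state into $B(p,e_0)$ with margin $\mu_0/2$. After $k$ cycles, the distance from $p$ is at most $2^{-k}e_0+2C_1\delta$. So $T_{3C_1\delta}$ is reached in $O(\log(1/\delta))$ steps.

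Apart from the first message, whose size is fixed, at most $Rn$ bits are sent once every $n$ steps. Thus the slack does not depend on $\delta$.

Finally, (a) and (c) together imply $h_{\rm inv}\le\Lambda$. ∎

**Remark 1.** Among the lower bounds, only the one in (b) uses the margin. Let $Q^r,U^r$ be the closed $r$-neighborhoods of $Q,U$. For small $r$ they satisfy (A1)–(A3), by compactness and Lemma 1. Every run in $Q\times U$ has margin $r$ relative to them, and the proof uses only runs that start near $p$.

So, without any margin requirement, that lower bound holds with $\Lambda(Q^r,U^r)$ in place of $\Lambda$ and with the corresponding $\kappa$. This number is monotone in $r$, and therefore continuous outside a countable set. For all but countably many of the pairs $(Q^r,U^r)$, the loop exponent is thus the exact threshold for accuracy of order $\delta$ even without a margin.

### A. Small-target limit of the reachability entropy

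We now return to the average rate of [1], for which neither a burst bound nor a margin is imposed.

**Theorem 2.** Assume (A1)–(A3), and let $C_*=2M^{n_0}$. For every $\eta>0$ there is $\varepsilon_0>0$ such that
$$|h_\delta(Q,T_\varepsilon)-h_{\rm inv}|\le\eta\qquad\text{whenever }0<C_*\delta\le\varepsilon\le\varepsilon_0 .$$

*Proof.* *Showing the lower bound.* The runs of duration $\tau$ use at most $2^{R(H)\tau}$ words. By Lemma 3 with $b=0$, no admissible $H$ has $R(H)\le h_{\rm inv}-\eta$ once $\varepsilon$ is small.

*Showing the upper bound.* A run that stops early can have a large average rate. We therefore first construct a spanning set whose paths avoid $p$.

Choose $n$ with $\frac1n\log\big(m(n+1)r_{\rm inv}(n)\big)<h_{\rm inv}+\eta$, and let $W$ be a minimal $n$-spanning set. By compactness, there is $\mu>0$ such that each $x\in Q$ has a word $v\in W$ that gives margin $\mu$. Let $v^{i,j}$ be obtained from $v$ by adding $j\sigma$ to coordinate $i$ of its first input, where $i\in[1;m]$ and $j\in[0;n]$.

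By (A1), for some $i$ the derivatives of $\varphi_1(x,v),\dots,\varphi_n(x,v)$ in this coordinate have norms bounded below, uniformly in $x$. The second derivatives are bounded. Hence there are $\sigma,r>0$, independent of $x$, such that the $n+1$ paths under $v^{i,0},\dots,v^{i,n}$ have margin $\mu/2$ and are pairwise more than $4r$ apart at each time in $[1;n]$.

At each of these $n$ times, at most one of the paths lies in $B(p,2r)$. So one path avoids this ball at all of them. If $\varepsilon_0$ is small, every $\delta$-path from $x$ with the same word lies in $Q\setminus T_\varepsilon$ at times $1,\dots,n$.

The coder-controller uses these words for $k$ blocks. The coder then sends a point $y$ of a finite $\delta$-net $Y$ of $Q$ that is within $\delta$ of the state, and the controller applies $v_y$. The state stays within $C_*\delta\le\varepsilon$ of the path from $y$, so it remains in $Q$ and reaches $T_\varepsilon$. Every run with $\tau\ge1$ has $\tau>kn$. Therefore
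$$R(H)\le\frac{k\log\big(m(n+1)r_{\rm inv}(n)\big)+\log\#Y}{kn},$$
which is less than $h_{\rm inv}+\eta$ for large $k$. ∎

## IV. SCALAR SYSTEMS

In this section we show that the scheme of Lemma 5 attains the best possible exponent when $d=1$.

**Theorem 3.** Assume (A1)–(A3), $d=1$ and $h_{\rm inv}<R<\Lambda$. Then $R<\chi(R)$. For every $\eta>0$, every sufficiently large $b$ and all sufficiently small $\delta$,
$$\delta^{\,R/\chi(R)+\eta}\le\varepsilon^*(R,b,\delta)\le\delta^{\,R/\chi(R)-\eta}.$$

*Proof.* If $R\ge\chi(R)$, Lemma 5 would give exponents arbitrarily close to one, contrary to Theorem 1(b). So $R<\chi(R)$, and Lemma 5 gives the upper bound.

For the lower bound, fix any $b$ and any $\theta\in(R/\chi(R),1)$. By continuity of $\chi$, we can choose
$$R<R_1<R_2,\qquad R/\theta<\chi_1<\chi_2<\chi(R_2).$$
Apply Lemma 2 with $\mu=\min\{1/b,\mu_0/2\}$, and let $\delta\le\rho$ be small. Call a $\delta$-path *relevant* if it starts in $P$ and has margin $\mu$. Segments of relevant paths are relevant.

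For a $\delta$-path of length $s$, put $J:=\prod_{t<s}|D_xf(x_t,u_t)|$. A *family* is the set of all relevant paths with a given word, given disturbances and a given endpoint. The constants below do not depend on $s$ or on the family.

*Step 1: distortion.* Since $\Lambda>0$, Lemma 2 gives $s_0$ such that $J\ge4$ on all interior paths of length $s_0$ from $P$. For small $\delta$, it follows that $J\ge2$ on relevant paths of that length. Hence every relevant path of length $s$ satisfies $J\ge c2^{\alpha s}$, where $\alpha=1/s_0$.

Take $\nu\in(0,\mu/4]$ so small that, for $(x,u)\in Q\times U$, the map $f(\cdot,u)$ is injective on $B(x,3\nu)$ and the modulus of its derivative varies there by a factor of at most $2^{\alpha/2}$.

Consider a relevant path $(x_t)$ with disturbances $w$. Let $w'$ be either $w$ or $0$, and put $\Delta=\max_t|w_t-w'_t|$. Starting from any $y_s\in B(x_s,\nu')$, solve
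$$y_{t+1}=f(y_t,u_t)+w'_{t+1}$$
backwards with $y_t\in B(x_t,\nu)$. Each step gives
$$|y_t-x_t|\le2^{\alpha/2}\,|D_xf(x_t,u_t)|^{-1}\big(|y_{t+1}-x_{t+1}|+\Delta\big).$$
Therefore $|y_t-x_t|\le C(2^{-\alpha(s-t)/2}\nu'+\Delta)$. For a small fixed $\nu'$ and small $\delta$, this is less than $\nu$, so the construction never fails.

Summing these bounds shows that $\log J$ differs by at most $C(1+s\Delta)$ between $(x_t)$ and $(y_t)$. Thus the points $y_0$ fill an interval $I$ with
$$c\,2^{-Cs\Delta}/J\le|I|\le C\,2^{Cs\Delta}/J. \tag{8}$$
Two distinct members of a family are more than $3\nu$ apart at the last time at which they differ. Their intervals are therefore disjoint.

For $w'=w$, each interval contains the starting point of its path and lies within $\nu$ of $Q$. So (8) gives, for every family and every point $y$,
$$\sum\frac1J\le C,\qquad\qquad\sum_{x_0\in B(y,\delta),\ J\ge1/\delta}\frac1J\le C\delta. \tag{9}$$

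*Step 2: slowly expanding paths are rare.* We claim that there is $s_1$ such that, for small $\delta$, every family of length $s\ge s_1$ satisfies
$$\sum_{J\le2^{\chi_1s}}\frac1J\le2^{-R_1s}. \tag{10}$$
We use a random covering argument in the spirit of [17]. Let $n_2=n_0+n_1$. Let $V$ be a random word whose length is uniform in $[1;n_2]$ and whose entries are independent and uniform in $U$.

By Lemmas 1 and 2, each $x\in Q$ is steered to each $z\in P$, with margin $\mu/2$, by a word of length at most $n_2$. All words in a neighborhood of uniform size give margin $\mu/4$. By (A1), the endpoint has derivative bounded away from zero in some coordinate of the last input. Fix all other coordinates in a smaller neighborhood and vary this one. The endpoint then sweeps an interval $B(z,\nu_0)$ of uniform size, at speed at most $M$.

We may assume that $\nu<\nu_0$ in Step 1. By Fubini's theorem, every $x\in Q$ and every Borel set $E$ within distance $\nu$ of $P$ then satisfy
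$$\Pr\big(V\text{ steers }x\text{ into }E\text{ with margin }\mu/4\big)\ge c|E|. \tag{11}$$

Suppose that the sum in (10) is nonempty, and let $v$ be the word of the family. Let $E$ be the union of the intervals $I$, for $w'=0$, of the paths in this sum. From each point of $E$, the word $v$ gives a path with margin $\mu/2$ and $J\le C2^{(\chi_1+C\delta)s}$.

Take a net of $Q$ with mesh $(\mu/8)M^{-s-n_2}$ and at most $CM^s$ points. By (11) and a union bound, there are at most $Cs/|E|$ values of $V$ that together steer every net point into $E$ with margin $\mu/4$.

Under the corresponding word $Vv$, the path from any $x\in Q$ is within $(\mu/8)M^{t-s-n_2}$ of the path from its net point at time $t$. It is thus interior, and its value of $J$ differs by a bounded factor. Extend all these words to the length $n=s+n_2$ by appending spanning sets of bounded length.

For large $s$ and small $\delta$, we obtain an $n$-spanning set with at most $Cs/|E|$ words and expansion below $\chi_2$. Since $\chi_2<\chi(R_2)$, it has at least $2^{R_2n}$ words. Hence $|E|\le Cs2^{-R_2s}$. By (8), the sum in (10) is at most $Cs2^{(C\delta-R_2)s}$, which proves the claim.

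*Step 3: avoiding the target.* Suppose that $H$ reaches $T_\varepsilon$, with $\varepsilon=\delta^\theta$, at rate $R$ with slack $b$. Choose $\xi_0,\xi_1,\dots$ at random as in the proof of Theorem 1, and let $K=\lceil\log(1/\delta)/\chi_1\rceil$.

For a run with $\tau=t$, consider those blocks $[t-K;t],\ [t-2K;t-K],\dots$ that start at positive times. Call a block *fast* if $J\ge1/\delta$ on it. On every other block, $J\le2^{\chi_1K}$.

Assign the run to $E_{a,t}$, where $a$ is the start of its latest fast block, or $a=0$ if there is none. Let $k$ be the number of blocks after the latest fast block, or the total number of blocks if there is none. Then $k$ is determined by $a$ and $t$, and $t-a\le(k+1)K$.

Fix $\xi_0,\dots,\xi_{a-1}$, the later disturbances $\xi_{a+1},\dots,\xi_t$, and one of the at most $2^{R(k+1)K+b}$ possible words $(u_a,\dots,u_{t-1})$. Consider the values of $\xi_a$ for which $E_{a,t}$ occurs with this word. By the change of variables formula, their measure is
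$$\int_{T_\varepsilon}\ \sum_{\xi_a\,\mapsto\,y}\frac1J\ dy,$$
where $J$ is taken over $[a;t]$.

Split each path at time $t-kK$. By (10), the final parts contribute at most $2^{-R_1kK}$; this is trivial for $k=0$. For each final part, (9) bounds the contribution of the initial parts by $C\delta$ if $a\ge1$, and by $C$ if $a=0$. The density of $\xi_a$ is $1/(2\delta)$ in the first case and $1/(2\rho)$ in the second.

Since $\varepsilon\le C2^{-\theta\chi_1K}$, in both cases
$$\Pr(E_{a,t}\mid\xi_0,\dots,\xi_{a-1})\le C\varepsilon\,2^{R(k+1)K-R_1kK}\le C\,2^{-\beta(k+1)K},$$
where $\beta=\min\{\theta\chi_1-R,\ R_1-R\}>0$.

Take $\pi(s)=C2^{-\beta\max\{s,K\}}$ and $z=2^{\beta/2}$. Then $\sum_s\pi(s)z^s\to0$ as $\delta\to0$. For small $\delta$, Lemma 4 gives a run that never stops, a contradiction. Hence $\varepsilon^*\ge\delta^\theta$. ∎

## V. EXAMPLES

We give three examples. The thresholds coincide in the first and differ in the second. In the third, reaching an equilibrium accurately needs a lower rate than stabilizing it locally.

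**Example 1 (linear systems).** Let $f(x,u)=Ax+Bu$ on $\mathbb R^d$, with $A$ invertible and $(A,B)$ controllable, and let $Q,U,p$ satisfy (A3). Every loop has the exponent
$$\Lambda=\sum_i\max\{0,\log|\lambda_i(A)|\}.$$
Project the states that one word of length $n$ keeps in $Q$ onto the unstable subspace, along the complementary invariant subspace. The image has measure at most $C2^{-\Lambda n}$, so $h_{\rm inv}\ge\Lambda$. The two thresholds therefore coincide, and the middle range of Theorem 1 is empty. By Theorem 2, the reachability entropy converges to the classical eigenvalue sum. ∎

**Example 2 (expanding circle maps).** Let $X=Q=\mathbb R/\mathbb Z$, $U=[-1,1]$ and $f(x,u)=ax+u$, where $a\ge2$ is an integer. Then $h_{\rm inv}=0$ and $\Lambda=\chi(R)=\log a$.

The reachability entropy tends to zero in the limit of Theorem 2. With bounded bursts, however, the threshold for accuracy of order $\delta$ is $\log a$ bits per step. For $0<R<\log a$, the best attainable exponent is $R/\log a$ by Theorem 3.

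The same gap occurs for invertible dynamics. For a hyperbolic automorphism of $X=Q=\mathbb R^2/\mathbb Z^2$ with additive input in $[-1,1]^2$, we have $h_{\rm inv}=0$, while $\Lambda$ is the logarithm of its spectral radius. ∎

**Example 3 (inverted pendulum).** Consider
$$\vartheta_{t+1}=2\vartheta_t-\vartheta_{t-1}+k\sin\vartheta_t+u_t,\qquad k>0,$$
with state $(\vartheta_{t-1},\vartheta_t)$. Let $Q=[-2,2]\times[-a,a]$ with $0<a<\pi/2$, let $U=[-7-k,7+k]$, and let $p=(0,0)$. An interior input can place the next angle anywhere in $(-a,a)$, and (A1)–(A3) hold with $N=2$.

In the coordinates $(\vartheta_t,\vartheta_t-\vartheta_{t-1})$, the Jacobian is
$$\begin{pmatrix}1+q&1\\ q&1\end{pmatrix},\qquad q=k\cos\vartheta_t .$$
It has determinant one, and the logarithm of its spectral radius is
$$\lambda(q)=\log\Big(1+\tfrac q2+\sqrt{q+\tfrac{q^2}4}\Big).$$
Its entries are positive and nondecreasing in $q$, so every loop has exponent at least $\lambda(k\cos a)$. Loops that rest for a long time at an angle close to $a$ approach this value. Hence
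$$\Lambda=\lambda(k\cos a)<\lambda(k),$$
where $\lambda(k)$ is the rate for local stabilization at $p$ [3]. A nearly optimal controller holds the pendulum near the edge of the safe set while its state is being refined, and then moves it quickly to the upright position. ∎

## VI. CONCLUSION

Under (A1)–(A3), reachability of small targets with bounded bursts and a fixed margin has two critical rates. The invariance entropy decides whether arbitrarily small targets become reachable as the disturbance vanishes, and it is the small-target limit of the reachability entropy. The loop exponent decides whether the accuracy can be proportional to the disturbance. Between the two, the optimal exponent for scalar systems is $R/\chi(R)$. We have not determined this exponent for $d\ge2$, nor the behavior at the critical rates themselves.

## REFERENCES

[1] M. S. Tomar and M. Zamani, "On a notion of entropy for reachability properties," arXiv:2203.00767, 2022.

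[2] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, 2007.

[3] G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control Optim.*, vol. 48, 2009.

[5] F. Colonius, C. Kawan, and G. Nair, "A note on topological feedback entropy and invariance entropy," *Systems Control Lett.*, vol. 62, 2013.

[6] M. S. Tomar, M. Rungger, and M. Zamani, "Invariance feedback entropy of uncertain control systems," arXiv:1706.05242.

[7] C. Kawan, "Invariance entropy of control sets," *SIAM J. Control Optim.*, vol. 49, 2011.

[8] A. Da Silva and C. Kawan, "Invariance entropy of hyperbolic control sets," arXiv:1408.2416.

[9] C. Kawan, "Control of chaos with minimal information transfer," arXiv:2003.06935.

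[10] H. Sibai and E. Mallada, "Recurrence of nonlinear control systems: Entropy and bit rates," arXiv:2311.07425.

[11] Mahmoud Zamani and G. Yang, "Input-to-state stabilization of linear systems under data-rate constraints," arXiv:2603.28016.

[12] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369.

[13] A. Matveev and A. Pogromsky, "Observation of nonlinear systems via finite capacity channels, Part II: Restoration entropy," *Automatica*, vol. 103, 2019.

[14] R. L. Cruz, "A calculus for network delay, Part I: Network elements in isolation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[15] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[16] J. S. Miller, "Two notes on subshifts," *Proc. Amer. Math. Soc.*, vol. 140, 2012.

[17] C. A. Rogers, "A note on coverings," *Mathematika*, vol. 4, 1957.
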